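# Satisfiability and Synthesis for Finite Homogeneous Dynamic Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous dynamic multi-agent systems (HDMAS) of De Masellis and Goranko, unboundedly many agents share one finite set of actions. The logic $\mathcal L_{\rm HDMAS}$ specifies what $C$ controllable agents can enforce against $N$ uncontrollable ones. We ask which specifications hold in some finite HDMAS, and how the answer depends on the number of actions. Numerals are written in binary.

If the action set may be chosen freely, the problem is EXPTIME-complete, and $m+2$ actions suffice for a formula with $m$ strategic operators. In this case we also give a sound and complete axiomatization for closed formulae in normal form. If the number of non-idle actions is any fixed $n\ge2$, the problem is NEXPTIME-complete for closed formulae, and undecidable once a single agent counting parameter is allowed. Admitting arbitrary Presburger guards instead of quantifier-free ones removes exactly one axiom scheme in the first case, and makes even closed formulae undecidable in the second.

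## 1 Introduction

**The problem.** A transition of an HDMAS [2] is selected by linear conditions, called guards, on the numbers of agents performing each action. The logic $\mathcal L_{\rm HDMAS}$ is a variant of ATL [1] whose strategic operators mention only the sizes of the two opposing teams. Its model checking problem is solved in [2]. Here we start from the specification and look for a system.

*The designer of a siege game wants 10 defenders to be able to hold the gate against 8 attackers, and 5 defenders to be able to hold the well against 13. To keep the game balanced, 15 defenders should be unable to hold both against $N$ attackers. Can such rules be written, and how many different orders must a soldier be able to receive?*

We will see that the rules exist for $N=4$ and do not exist for $N=3$.

The second half of the designer's question is peculiar to this framework. The language never mentions actions. However, the joint actions over $n$ actions form the grid $\mathbb N^n$, and an ability amounts to a simplex in that grid all of whose outcomes are good. In high dimension such simplices can be placed so that they interact only where they must. In fixed dimension, forbidding them can force the grid to carry a computation. We obtain the following classification of satisfiability in finite models.

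| | action set free | $n\ge2$ actions, fixed |
|---|---|---|
| closed formulae | EXPTIME-complete | NEXPTIME-complete |
| formulae with parameters | EXPTIME-complete | undecidable |
| arbitrary Presburger guards, with or without parameters | EXPTIME-complete | undecidable |

Three features of the framework are presented in [2] as largely technical: the parameters, the restriction to quantifier-free guards, and the polarity constraint on quantifiers. The table shows that the first two affect decidability. We show that the third does too.

**Structure and content of the paper.** Section 2 recalls the framework in geometric terms. Section 3 determines which combinations of abilities and inabilities a single state can have. Section 4 assembles such states into models and proves completeness. Section 5 establishes the table, and Section 6 lists what remains open.

**Related work.** We know of no earlier result on satisfiability or axiomatization for $\mathcal L_{\rm HDMAS}$. The closest work is by Pedersen and Dyrkolbotn [11], who axiomatize ATL over homogeneous structures. Their population is fixed and finite, so each coalition faces its complement. Here one formula may compare populations of different and unbounded sizes. The following are also related.

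– Pauly [10] characterises coalitional abilities in ordinary game forms. Our law (A4) generalises his superadditivity. We also borrow from his proof the device of letting a sum modulo $q$ select the outcome.

– ATL is completely axiomatized and has EXPTIME-complete satisfiability [6, 14].

– Reducing a fixpoint logic to its one-step fragment is an established method [6, 7, 13]. Section 4 follows it, with a completeness argument in the style of [8]. The new ingredients are in Sections 3 and 5.

– For ATL with strategy contexts, bounding the action set turns an undecidable satisfiability problem into a decidable one [9]. For HDMAS the effect is the reverse.

## 2 Preliminaries and modelling framework

We extend $\mathbb N$ by a greatest element $\omega$, absorbing under addition. For $x\in\mathbb N^n$ let $|x|=\sum_i x_i$. The unit vectors are $e_1,\dots,e_n$, and $e_0=0$. For $N\le\omega$ put $D_N=\{x\in\mathbb N^n: |x|\le N\}$. We call $k+D_N$ the **window** of radius $N$ at $k$.

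**Definition 1.** A **guard** is a Boolean combination of linear equations and inequalities with integer coefficients. A **colouring with $n$ actions** is a map from $\mathbb N^n$ to a finite set, each fibre of which is defined by a guard. A **model with $n$ actions** consists of a finite set $S$ of states, labelled with atomic propositions, and a colouring $f_s:\mathbb N^n\to S$ for each $s\in S$. If arbitrary Presburger formulae are admitted as guards, we speak of **extended** colourings and models.

Thus $f_s(x)$ is the successor of $s$ when $x_i$ agents perform action $i$ and all others idle. The idle action is not counted in $n$. Models are the finite HDMAS of [2]. We omit the availability function, because an action that no guard at $s$ mentions has the same effect there as idling. For the same reason, unused actions can always be added.

The language $\mathcal L_{\rm HDMAS}$ has Boolean connectives and the operators $\langle\!\langle t_1,t_2\rangle\!\rangle\mathsf X\alpha$, $\langle\!\langle t_1,t_2\rangle\!\rangle\mathsf G\alpha$ and $\langle\!\langle t_1,t_2\rangle\!\rangle\alpha\,\mathsf U\,\beta$. They say that $t_1$ agents can enforce the objective against $t_2$ others. Each $t_i$ is a numeral, a parameter, or the variable $y_i$. Variables may be quantified, subject to the **polarity constraint**: an even number of negations separates a quantifier from each occurrence that it binds.

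We treat free variables as parameters, and call a formula without parameters **closed**. A formula is **satisfiable** if it holds at a state of some finite model for some values of its parameters. Numerals are in binary.

**Definition 2.** An **index** is a pair $(C,N)$ with $C,N\le\omega$, or the symbol $\tau$. A colouring $f:\mathbb N^n\to W$ **forces** $X\subseteq W$

- at $(C,N)$, if $f(k+D_N)\subseteq X$ for some $k\in D_C$;
- at $\tau$, if it forces $X$ at $(\omega,N)$ for every finite $N$.

For finite $C$ and $N$, the indices $(\omega,N)$, $(C,\omega)$, $(\omega,\omega)$ and $\tau$ abbreviate, respectively,
$$\exists y_1\langle\!\langle y_1,N\rangle\!\rangle,\quad \forall y_2\langle\!\langle C,y_2\rangle\!\rangle,\quad \exists y_1\forall y_2\langle\!\langle y_1,y_2\rangle\!\rangle,\quad \forall y_2\exists y_1\langle\!\langle y_1,y_2\rangle\!\rangle .$$
In the middle two cases one $k$ serves for all $y_2$, since finitely many agents have only finitely many joint actions. A formula is in **normal form** if quantifiers occur only within these abbreviations. We write $[\iota]\alpha$ for $\langle\!\langle\iota\rangle\!\rangle\mathsf X\alpha$.

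**Fact 1** ([2, Sections 3 and 4]). *On finite models, every formula is equivalent to one in normal form. The formula $[\iota]\alpha$ holds at $s$ iff $f_s$ forces the extension of $\alpha$ at $\iota$. The extensions of $\gamma=\langle\!\langle\iota\rangle\!\rangle\alpha\,\mathsf U\,\beta$ and of $\gamma=\langle\!\langle\iota\rangle\!\rangle\mathsf G\alpha$ are, respectively, the least and the greatest solution of*
$$\text{(FU)}\quad\gamma\leftrightarrow\beta\vee(\alpha\wedge[\iota]\gamma),\qquad\qquad \text{(FG)}\quad\gamma\leftrightarrow\alpha\wedge[\iota]\gamma .$$

The translation in [2] takes polynomial time and preserves the number of strategic operators. Its correctness, like that of the fixpoint characterisations, uses only monotonicity and the finiteness of $S$. So Fact 1 also covers extended models. Until Section 5.3, all formulae are in normal form.

## 3 Strategic abilities in one step

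### 3.1 Laws and coherence

Consider the following schemes, where $C,C',N,N'\le\omega$.

- **(A1)** $[0,\omega]\top$.
- **(A2)** $[C,N]\alpha\to[C',N']\alpha$ for $C\le C'$ and $N'\le N$; $\ [\omega,\omega]\alpha\to[\tau]\alpha$; and $[\tau]\alpha\to[\omega,N]\alpha$ for finite $N$.
- **(A3)** $[C,0]\alpha\leftrightarrow\neg[0,C]\neg\alpha$.
- **(A4)** $[C,N+C']\alpha\wedge[C',N+C]\beta\to[C+C',N](\alpha\wedge\beta)$.
- **(A5)** $[\omega,\omega]\alpha\wedge[\tau]\beta\to[\tau](\alpha\wedge\beta)$.
- **(A6)** $[\tau](\alpha\vee\beta)\to[\tau]\alpha\vee[\tau]\beta$.

A **family** $E$ on a finite set $W$ assigns an upward closed set $E_\iota\subseteq\mathcal P(W)$ to each index. We read $\alpha,\beta$ as subsets of $W$, and $[\iota]X$ as $X\in E_\iota$. The family is **lawful** if it obeys (A1)–(A6), and **weakly lawful** if it obeys (A1)–(A5). The family of a colouring consists of the sets that it forces.

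**Lemma 1.** *The family of a colouring is lawful. That of an extended colouring is weakly lawful.*

*Proof.* (A1)–(A3) are immediate. If $k,k'$ witness the premises of (A4), then $k+k'+D_N$ lies in both witnessing windows. For (A5), let $k$ witness the first premise, and let $k'$ witness the second with radius $N+|k|$. Again $k+k'+D_N$ lies in both windows.

For (A6), note that $f(x)$ is determined by the signs of non-constant integer affine forms $\lambda_1,\dots,\lambda_p$. Let $c$ bound the absolute values of their coefficients, and fix a finite $N$. If $f$ is not constant on $x+D_N$, then $|\lambda_u(x)|\le cN$ for some $u$. Each $\lambda_u$ is injective along some coordinate direction. Hence any cube of $t^n$ grid points contains at most $p(2cN+1)t^{n-1}$ such points $x$.

For $t>p(2cN+1)$, every window of radius $nt+N$ therefore contains a monochromatic window of radius $N$. So if $X\cup Y$ is forced at $\tau$, then for each $N$ one of $X,Y$ is forced at $(\omega,N)$. One of them is forced for infinitely many $N$, and hence for all. ∎

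**Example 1.** The extended colouring $f(x)=x_1\bmod2$ forces neither colour at $(\omega,1)$, so it violates (A6).

**Definition 3.** A **requirement** over $W$ is a finite list of **demands** $(\iota_i,P_i)_{i\in I}$ and **prohibitions** $(\iota_j,Q_j)_{j\in J}$, where $P_i,Q_j\subseteq W$. A family $E$, or a colouring with family $E$, **meets** it if $P_i\in E_{\iota_i}$ and $Q_j\notin E_{\iota_j}$ for all $i,j$.

By (A3), a prohibition $((C,0),Q)$ is equivalent to the demand $((0,C),W\setminus Q)$. Throughout this section we make that replacement, so no prohibition has radius $0$. We use the following notation.

- $I_\tau$ is the set of demands with index $\tau$, and $I_0=I\setminus I_\tau$. Indices other than $\tau$ are written $(C_i,N_i)$ and $(C_j,N_j)$.
- $P_A=\bigcap_{i\in A}P_i$, with $P_\emptyset=W$. We write $P^*$ for $P_A$ when $A=\{i\in I_0:N_i=\omega\}$.
- $J_\tau$ is the set of prohibitions with index $\tau$ or $(\omega,N)$, $N$ finite. We put $Q^*=\bigcup_{j\in J_\tau}Q_j$.
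- $\mathcal X$ consists of $P^*$ and the sets $P^*\cap P_i$ for $i\in I_\tau$.
- $B\ge1$ is an integer exceeding all finite entries of the indices.

**Definition 4.** A set $A\subseteq I_0$ **supports** $(C,N)$ if
$$\sum_{i\in A}C_i\le C\qquad\text{and}\qquad N+\sum_{i'\in A\setminus\{i\}}C_{i'}\le N_i\quad\text{for all } i\in A. \tag{1}$$
A requirement is **coherent** if:

- **(R1)** $P_A\ne\emptyset$ whenever $A$ supports $(\omega,0)$, and $P_A\not\subseteq Q_j$ whenever $A$ supports $\iota_j\neq\tau$;
- **(R2)** no $X\in\mathcal X$ is contained in $Q^*$.

It is **weakly coherent** if (R1) holds and each $X\in\mathcal X$ is non-empty and contained in no single $Q_j$ with $j\in J_\tau$.

Condition (1) says that the teams in $A$ can all be fielded at once, each counting the others among its opponents.

**Lemma 2.** *A requirement met by a (weakly) lawful family is (weakly) coherent.*

*Proof.* We show by induction on $|A|$ that $P_A\in E_{C,N}$ whenever $A$ supports $(C,N)$. For $A=\emptyset$, use (A1) and (A2). Otherwise pick $i\in A$, and put $A'=A\setminus\{i\}$ and $C'=\sum_{i'\in A'}C_{i'}$. Then $A'$ supports $(C',N+C_i)$, and $P_i\in E_{C_i,N+C'}$ by (A2). Now apply the induction hypothesis, (A4) and (A2).

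By (A1) and (A3), $\emptyset\notin E_{\omega,0}$, so (R1) follows. We also get $P^*\in E_{\omega,\omega}$, whence $\mathcal X\subseteq E_\tau$ by (A2) and (A5). By (A2), neither $\emptyset$ nor any $Q_j$ with $j\in J_\tau$ is in $E_\tau$. This gives weak coherence. With (A6) we obtain $Q^*\notin E_\tau$, which gives (R2). ∎

### 3.2 Finite cores

**Definition 5.** Let $L\ge2B$ be finite. A **core** for a requirement is a map $h:D_L\to W$ with the following properties.

- **(K1)** For each $i\in I_0$ there is $k\in D_{C_i}\cap D_L$ such that $h$ maps $(k+D_{N_i})\cap D_L$ into $P_i$. If $N_i$ is finite, then moreover $|k|+N_i\le L$.
- **(K2)** Let $\iota_j\notin\{\tau,(\omega,\omega)\}$ and $k\in D_{C_j}$, and suppose that $N_j=\omega$ or $|k|+N_j\le L$. Then some point of $(k+D_{N_j})\cap D_L$ has its colour outside $Q_j$.

**Lemma 3.** *Let $n\ge2$. Every core for a coherent requirement extends to a colouring of $\mathbb N^n$ that meets the requirement.*

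*Proof.* Call the colours in $P^*\setminus Q^*$ *generic*. Number the demands in $I_\tau$ by $1,2,\dots$, and do the same for the prohibitions with index $(\omega,\omega)$. Colour the points outside $D_L$ as follows.

- For $i\in I_\tau$, the *sector* $ix_2\le x_1<(i+1)x_2$ receives a fixed generic colour from $P_i$.
- For $\iota_j=(\omega,\omega)$, the hyperplane $x_2-x_1=3j$ receives a fixed colour from $P^*\setminus Q_j$.
- All other points receive a fixed generic colour.

These regions are disjoint and defined by guards, and the colours exist by (R1) and (R2).

All new colours lie in $P^*$, so (K1) gives the demands in $I_0$. For each finite $N$ and all large $t$, the window of radius $N$ at $(2i+1)t\,e_1+2t\,e_2$ lies in sector $i$ and outside $D_L$. This gives the demands in $I_\tau$.

Each hyperplane has points outside $D_L$ above any given $k$. This gives the prohibitions with index $(\omega,\omega)$. Those with finite $C_j$ follow from (K2), as $L\ge2B$.

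Finally, let $1\le N<\omega$ and $|k|+N>L$. The points $k+Ne_1$ and $k+(N-1)e_1+e_2$ lie outside $D_L$, and their values of $x_2-x_1$ differ by $2$. So at least one has a generic colour. Together with (K2), this gives the prohibitions with index $(\omega,N)$. Taking $N=L+1$ gives those with index $\tau$. ∎

The next lemma compresses a given colouring without changing the number of actions.

**Lemma 4.** *Let $n\ge2$. A requirement with $m$ entries is met by a colouring with $n$ actions iff it is coherent and has a core on $D_L\subseteq\mathbb N^n$, where $L=2n^2(m+1)(2B+1)^n$.*

*Proof.* Sufficiency is Lemma 3. Conversely, let $f$ meet the requirement, which is then coherent by Lemmas 1 and 2. Let $K$ consist of:

- the set $D_{2B}$;
- for each $i\in I_0$, a witness $k_i$, together with $k_i+D_{N_i}$ if $N_i$ is finite;
- for each prohibition with $C_j<\omega=N_j$ and each $k\in D_{C_j}$, one point above $k$ with colour outside $Q_j$.

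Then $|K|\le(m+1)(2B+1)^n$. Let $V$ be the set of numbers occurring as coordinates in $K$. Define an increasing map $\pi:V\to\mathbb N$ with $\pi(0)=0$, under which gaps of length $1$ between consecutive elements keep length $1$ and all other gaps get length $2$.

Applied coordinatewise, $\pi$ is an order embedding of $K$ into $D_L$ that fixes $D_{2B}$. For $x,x'\in K$ we have $x'=x+e_a$ iff $\pi(x')=\pi(x)+e_a$. Hence the windows contained in $\pi(K)$ are exactly the images of the windows contained in $K$, and radii are preserved.

Put $h(\pi(x))=f(x)$ for $x\in K$. Give all other points of $D_L$ a colour from $P^*\setminus Q^*$. Then $\pi(k_i)$ witnesses (K1), where for $N_i=\omega$ we use the order embedding and $P^*\subseteq P_i$.

If $C_j$ is finite, (K2) holds by the choice of $K$. If $C_j=\omega$, then $j\in J_\tau$. A window of radius $N_j$ in $D_L$ then either contains a point with colour outside $Q^*$, or is the image of a window of $f$. In both cases it has a colour outside $Q_j$. ∎

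### 3.3 The representation theorem

With enough actions, coherence alone suffices.

**Theorem 1.** *For a requirement with at most $m$ entries, the following are equivalent:*

1. *it is met by a colouring;*
2. *it is met by a lawful family;*
3. *it is coherent;*
4. *it is met by a colouring with $m+2$ actions.*

*The same holds for extended colourings, weakly lawful families and weak coherence.*

*Proof.* By Lemmas 1 and 2, only (3)⇒(4) needs proof. Let $q=\max(|J|,2)$ and regard $J$ as a subset of $\mathbb Z_q$. Take one action $a_i$ for each $i\in I_0$, and one *response action* $r_u$ for each $u\in\mathbb Z_q$. This makes at least $2$ and at most $m+2$ actions. Put $c_i=\min(C_i,B)$ and
$$A(x)=\{i\in I_0: x_{a_i}\ge c_i,\ |x|\le c_i+N_i\},\qquad \chi(x)=\sum_u u\,x_{r_u}\bmod q .$$
Thus $i\in A(x)$ iff $x$ lies in the window of radius $N_i$ at $c_ie_{a_i}$.

Call a vector a *response* if it uses only response actions. For every $k$, every $j\in J$ and every finite $N\ge1$,
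$$\text{there is a response } l \text{ with } |l|=N \text{ and } \chi(k+l)=j. \tag{2}$$
Indeed, let one agent play $r_{j-\chi(k)}$ and the other $N-1$ play $r_0$.

*Claim.* Let $C<B$ or $C=\omega$, let $k\in D_C$, and let $l$ be a response. Then $A=A(k+l)$ supports $(C,|l|)$. If $|l|\ge B$, it supports $(C,\omega)$.

To see this, note that $\sum_{i\in A}c_i\le|k|$. If $C<B$, this forces $c_i=C_i$ throughout $A$, so the first inequality of (1) holds. The second is trivial when $N_i=\omega$. If $N_i$ is finite, then
$$|l|+\sum_{i'\in A\setminus\{i\}}c_{i'}\ \le\ |k+l|-c_i\ \le\ N_i\ <\ B .$$
So $c_{i'}=C_{i'}$ in this sum, as required, and this case cannot occur when $|l|\ge B$. The claim follows.

Take $L=2B$. The claim with $l=0$ and $C=\omega$, together with (R1), shows that $P_{A(x)}\ne\emptyset$ for all $x$. For $x\in D_L$ choose $h(x)\in P_{A(x)}$. Whenever $\chi(x)\in J$ and it is possible, choose it outside $Q_{\chi(x)}$.

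The point $c_ie_{a_i}$ witnesses (K1). For $j$ and $k$ as in (K2), use (2) with $N=\min(N_j,B)$. Then $k+l\in D_L$, and $A(k+l)$ supports $\iota_j$. By (R1), $h(k+l)\notin Q_j$. So $h$ is a core, and Lemma 3 finishes the proof for ordinary guards.

The construction of $h$ used only (R1). For a weakly coherent requirement, extend $h$ as follows. For $x\notin D_L$, let $X(x)=P^*\cap P_i$ if $x$ lies in sector $i$ of Lemma 3, and let $X(x)=P^*$ otherwise. Fix an order on $W$. Colour $x$ with the first element of $X(x)\setminus Q_{\chi(x)}$ if this set is defined and non-empty, and with the first element of $X(x)$ otherwise.

This is an extended colouring. The demands, and the prohibitions with finite $C_j$, hold as in Lemma 3. For $j\in J_\tau$, (2) and weak coherence give a colour outside $Q_j$ in every window of positive finite radius not contained in $D_L$. With (K2), this settles $J_\tau$.

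For $\iota_j=(\omega,\omega)$ and any $k$, take $k'\ge k$ outside $D_L$ with $k'_2>k'_1+1$, and apply (2) to $k'$ with $N=1$. The resulting point is in no sector. Since $P^*\not\subseteq Q_j$ by (R1), its colour is outside $Q_j$. ∎

**Example 2.** The siege specification is
$$[10,8]\mathit{gate}\wedge[5,13]\mathit{well}\wedge\neg[15,N](\mathit{gate}\wedge\mathit{well}).$$
Let $W$ be the set of the four valuations. The two demands together support $(15,N)$ iff $N+5\le8$ and $N+10\le13$, that is, iff $N\le3$. No smaller set of demands violates (R1), and (R2) is trivial. So the specification is satisfiable exactly for $N\ge4$, and the construction uses four actions.

## 4 Model construction and axiomatization

Fix a formula $\varphi$ with $m$ strategic operators, values for its parameters, a kind of guard, and a number $n$. A requirement is **realisable** if some colouring of that kind with $n$ actions meets it.

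The **eventualities** of $\varphi$ are its $\mathsf U$- and $\mathsf G$-subformulae. Its **closure** consists of all subformulae, together with $[\iota]\gamma$ for each eventuality $\gamma$ with index $\iota$. A **type** is a subset of the closure that respects the Boolean connectives, (FU) and (FG).

Let $W$ be a set of types, and write $W_\psi=\{T\in W:\psi\in T\}$. For $T\in W$, the requirement $R(T)$ has an entry $(\iota,W_\psi)$ for each $[\iota]\psi$ in the closure. The entry is a demand if $[\iota]\psi\in T$, and a prohibition otherwise. There are at most $m$ entries.

We treat the two kinds of eventuality together, using the following terms.

| $\gamma$ | $T$ **owes** $\gamma$ | $T$ **settles** $\gamma$ | $E$ **advances** $\gamma$ into $Z$ |
|---|---|---|---|
| $\langle\!\langle\iota\rangle\!\rangle\alpha\,\mathsf U\,\beta$ | $\gamma\in T$ | $\beta\in T$ | $Z\in E_\iota$ |
| $\langle\!\langle\iota\rangle\!\rangle\mathsf G\alpha$ | $\gamma\notin T$ | $\alpha\notin T$ | the complement of $Z$ is not in $E_\iota$ |

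Settling implies owing, and advancing is monotone in $Z$. We call $\gamma$ **pending** in $T$ if it is owed but not settled. In that case, the entry of $R(T)$ for $[\iota]\gamma$ says that $\gamma$ is advanced into the set of types owing $\gamma$. For a subset $Z$ of these types, let $R_\gamma(T,Z)$ be the stronger requirement in which that entry asks for $\gamma$ to be advanced into $Z$.

**Definition 6.** Let $Z^0_\gamma$ be the set of types in $W$ that settle $\gamma$, and let
$$Z^{d+1}_\gamma=Z^d_\gamma\cup\{T\in W:\gamma\text{ is pending in }T\text{ and }R_\gamma(T,Z^d_\gamma)\text{ is realisable}\}.$$
The set $W$ is **stable** if, for every $T\in W$, the requirement $R(T)$ is realisable and $T\in\bigcup_dZ^d_\gamma$ for each $\gamma$ that $T$ owes.

**Lemma 5.** *The formula $\varphi$ has a model with $n$ actions iff it belongs to a member of a stable set. In that case it has such a model with $2^{O(|\varphi|)}$ states.*

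*Proof.* Given a model, let $\mathrm{tp}(s)$ be the type of $s$, and let $W=\mathrm{tp}(S)$. Then $\mathrm{tp}\circ f_s$ meets $R(\mathrm{tp}(s))$. By Fact 1, the states owing $\gamma$ form the union of a chain $(Y^d)$. Here $Y^0$ consists of the states that settle $\gamma$, and $Y^{d+1}$ adds the states where $\gamma$ is pending and is advanced into $Y^d$. If $f_s$ advances $\gamma$ into $Y^d$, then $\mathrm{tp}\circ f_s$ advances it into $\mathrm{tp}(Y^d)$. By induction, $\mathrm{tp}(Y^d)\subseteq Z^d_\gamma$, so $W$ is stable.

Conversely, let $W$ be stable. List the eventualities as $\gamma_u$, $u\in\mathbb Z_g$. If there are none, use one dummy that is never owed. The *rank* of $(T,u)$ is the least $d$ with $T\in Z^d_{\gamma_u}$, or $0$ if $T$ does not owe $\gamma_u$.

The states of the model are the pairs $(T,u)\in W\times\mathbb Z_g$, labelled with the propositions in $T$. The transitions are as follows.

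- At rank $0$, choose $f$ meeting $R(T)$, and send $x$ to $(f(x),u+1)$.
- At rank $d>0$, choose $f$ meeting $R_{\gamma_u}(T,Z^{d-1}_{\gamma_u})$. Send $x$ to $(f(x),u)$ if $f(x)\in Z^{d-1}_{\gamma_u}$, and to $(f(x),u+1)$ otherwise.

In both cases $f$ meets $R(T)$. We prove by induction on subformulae $\psi$ that $(T,u)\models\psi$ iff $\psi\in T$. Only the case $\psi=\gamma_v$ is not immediate.

By the induction hypothesis and the requirements $R(T)$, the set of states whose type contains $\gamma_v$ solves (FU), respectively (FG). Let $Y$ be the extension of $\gamma_v$ in the first case, and its complement in the second. By Fact 1, every state in $Y$ owes $\gamma_v$.

For the converse, let $(T,u)$ owe $\gamma_v$. We use induction on the lexicographically ordered pair consisting of $(v-u)\bmod g$ and the rank. If $T$ settles $\gamma_v$, the state is in $Y$. Otherwise $\alpha\in T$, and it suffices to show that the state advances $\gamma_v$ into $Y$.

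If $u\ne v$, it advances $\gamma_v$ into the set of its successors that owe $\gamma_v$, and all its successors have smaller pairs. If $u=v$, it advances $\gamma_v$ into $Z^{d-1}_{\gamma_v}\times\{v\}$, whose members owe $\gamma_v$ and have smaller pairs. Either set lies in $Y$ by induction. ∎

**Definition 7.** The system $\mathsf H$ for closed formulae in normal form has as axioms the propositional tautologies, (A1)–(A6), (FU) and (FG). Its rules are modus ponens and
$$\frac{\alpha\to\beta}{[\iota]\alpha\to[\iota]\beta},\qquad \frac{\beta\vee(\alpha\wedge[\iota]\theta)\to\theta}{\langle\!\langle\iota\rangle\!\rangle\alpha\,\mathsf U\,\beta\to\theta},\qquad \frac{\theta\to\alpha\wedge[\iota]\theta}{\theta\to\langle\!\langle\iota\rangle\!\rangle\mathsf G\alpha}.$$

**Theorem 2.** *A closed formula in normal form is valid in all finite models, with any number of actions, iff it is provable in $\mathsf H$. It is valid in all finite extended models iff it is provable in $\mathsf H$ without (A6).*

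*Proof.* Soundness follows from Lemma 1 and Fact 1. We prove completeness for $\mathsf H$. The other case is identical, with weakly lawful families.

Let $\varphi$ be consistent, and take $n=m+2$. For a type $T$, let $\hat T$ be the conjunction of its members and of the negations of the other closure formulae. Let $W$ be the set of types with $\hat T$ consistent, and put $\hat X=\bigvee_{T\in X}\hat T$ for $X\subseteq W$. Up to provable equivalence, $X\mapsto\hat X$ is a Boolean homomorphism that sends $W_\psi$ to $\psi$.

Each maximal consistent set $\Gamma$ therefore defines a lawful family
$$E^\Gamma_\iota=\{X\subseteq W:[\iota]\hat X\in\Gamma\}.$$
This family meets $R(T)$, where $T$ is the type of $\Gamma$. By Theorem 1, $R(T)$ is realisable for every $T\in W$.

Fix an eventuality $\gamma$, and let $Z=\bigcup_dZ^d_\gamma$, which equals $Z^d_\gamma$ for large $d$. Let $\eta$ be $\beta\vee(\alpha\wedge[\iota]\hat Z)$ in the $\mathsf U$ case, and $\neg\alpha\vee\neg[\iota]\neg\hat Z$ in the $\mathsf G$ case. Suppose that $\Gamma$ contains $\eta$ and has type $T$.

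If $T$ settles $\gamma$, then $T\in Z$. Otherwise $\alpha\in T$, and $E^\Gamma$ advances $\gamma$ into $Z$, hence into the set of all types in $W$ that owe $\gamma$. By (FU) or (FG), $\gamma$ is pending in $T$. Now $E^\Gamma$ meets $R_\gamma(T,Z)$, so Theorem 1 again gives $T\in Z$.

Thus $\vdash\eta\to\hat Z$. The last two rules give $\vdash\gamma\to\hat Z$, respectively $\vdash\neg\gamma\to\hat Z$. So every type in $W$ that owes $\gamma$ lies in $Z$. Hence $W$ is stable, and Lemma 5 provides a model of $\varphi$. ∎

## 5 Complexity estimates

### 5.1 A free choice of actions

**Theorem 3.** *When the action set is not prescribed, satisfiability of $\mathcal L_{\rm HDMAS}$-formulae in finite models is EXPTIME-complete, with or without parameters. A satisfiable formula with $m$ strategic operators has a model with $m+2$ actions, computable in exponential time. The same holds for extended models.*

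*Proof.* First fix the parameter values. By Theorem 1, a set that is stable for some $n$ is stable for $n=m+2$, and for this $n$ realisability is (weak) coherence. It can therefore be tested in time $2^m$ times a polynomial in $|W|$ and the input length.

Start with the set of all types, and repeatedly delete a type that violates Definition 6. Suppose that a stable $W$ is contained in the current set $W'$. A colouring that meets $R(T)$ over $W$ also meets it over $W'$. By induction on $d$, the set $Z^d_\gamma$ computed in $W$ is contained in the one computed in $W'$. So no member of $W$ is deleted.

The procedure thus finds the greatest stable set in exponential time, and Lemma 5 decides satisfiability. The cores in Theorem 1 have at most $(2B+1)^{m+2}$ points, so the model can also be written down in exponential time.

Now suppose that there are $p$ parameters. The deletion procedure depends on their values only through the inequalities (1) and the tests for radius $0$. These are linear conditions whose coefficients and constants have polynomial bit length. Given a successful assignment, form the system consisting of each such condition or its negation, whichever is true. Every non-negative integer solution of this system is also successful.

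An integer system $Ax\le b$ in $p$ variables that has an integer solution has one with entries bounded by $(p+1)\Delta$, where $\Delta$ is the largest absolute subdeterminant of $[A\ b]$ [12, Theorem 17.1]. These subdeterminants have order at most $p+1$. So it suffices to try the exponentially many assignments of polynomial bit length.

For hardness, the fragment of CTL with only $\mathsf{AX}$ and $\mathsf{AG}$ has EXPTIME-hard satisfiability over finite serial Kripke structures, by the reduction in [5]. Translate these operators as $[0,1]$ and $\langle\!\langle0,1\rangle\!\rangle\mathsf G$. They then have their usual meaning in the structure where $s$ has successor set $f_s(D_1)$. Every finite serial structure arises in this way. ∎

**Remark 1.** The bound $m+2$ is optimal up to an additive constant. If $\beta_1,\dots,\beta_m$ are satisfiable and pairwise contradictory propositional formulae, then $\bigwedge_i[1,0]\beta_i$ needs $m-1$ actions.

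### 5.2 A fixed number of actions

Fix $n\ge2$. A prohibition sees only the set of colours in a window, so it distinguishes neither the base point of the window nor the directions. We first show that windows of two sizes together recover the grid. Write $\bar x\in\mathbb Z_4^n$ for the reduction of $x$ modulo $4$.

**Lemma 6.** *Let $z\le\omega$, and let $\rho:\mathbb N^n\to\mathbb Z_4^n$ satisfy $\rho(x)=\bar x$ on $D_1$. Suppose that $\rho(x+D_N)$ is a translate of $\overline{D_N}$ for all $x\in D_z$ and $N\in\{1,2\}$. Then $\rho(x)=\bar x$ on $D_{z+1}$.*

*Proof.* By induction, it suffices to show that if $|x|<z$ and $\rho$ is correct on $x+D_1$, then it is correct on $x+D_2$.

Reduction modulo $4$ is injective on $D_3$. Hence $\rho$ maps $x+D_2$ bijectively onto some $v+\overline{D_2}$. For the same reason, the translates of $\overline{D_1}$ inside this set are exactly $S'_i=v+\bar e_i+\overline{D_1}$ for $0\le i\le n$. Put $S_i=x+e_i+D_1$. By hypothesis, $\rho(S_i)=S'_{\sigma(i)}$ for some permutation $\sigma$ of $\{0,\dots,n\}$.

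The point $x+e_i+e_j$ lies in $S_l$ exactly when $l\in\{i,j\}$, and the analogous statement holds for the sets $S'_l$. Therefore
$$\rho(x+e_i+e_j)=v+\bar e_{\sigma(i)}+\bar e_{\sigma(j)}\qquad(0\le i,j\le n).$$
In particular, $\bar e_i=\rho(x+e_i)-\rho(x)=\bar e_{\sigma(i)}-\bar e_{\sigma(0)}$ for $i\ge1$. If $\sigma(0)\ne0$, the right-hand side has a coordinate equal to $3$, which is impossible. So $\sigma(0)=0$, hence $\sigma$ is the identity and $v=\bar x$. ∎

A **tiling system** consists of a finite set of tiles, relations $\mathrm{Hor}$ and $\mathrm{Ver}$, and tiles $t_{\rm in},t_{\rm fin}$. A **solution** of size $w_1+w_2$ is a tiling of $\{0,\dots,w_1\}\times\{0,\dots,w_2\}$ that respects both relations and has $t_{\rm in}$ at $(0,0)$ and $t_{\rm fin}$ at $(w_1,w_2)$.

We use two consequences of the standard encoding of Turing machines by tiles [4], with the borders marked from the two corners. Existence of a solution is $\Sigma^0_1$-hard. Existence of a solution of size at most a given binary number is NEXPTIME-hard.

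Add a padding tile $*$ that may stand to the right of or above any tile, and that allows only $*$ to its right or above it. A *mark* is a pair $(t,v)$ consisting of a tile and an element of $\mathbb Z_4^n$. Represent the marks by satisfiable, mutually exclusive and jointly exhaustive propositional formulae. For a set $F$ of marks, let $\beta_F$ be the disjunction of their formulae.

A set of marks is **1-legal** if it has the form $\{(t_i,v+\bar e_i):0\le i\le n\}$, where $(t_0,t_1)\in\mathrm{Hor}$, $(t_0,t_2)\in\mathrm{Ver}$, and $t_i=t_0$ for $i\ge3$. It is **2-legal** if it has $|D_2|$ elements whose second components form a translate of $\overline{D_2}$. With the evident abbreviations for propositional formulae, define
$$\Phi(z)=[0,0](t=t_{\rm in}\wedge v=0)\ \wedge\ [0,1](v\in\overline{D_1})\ \wedge\ [z,0](t=t_{\rm fin})\ \wedge\bigwedge_{N=1,2}\ \bigwedge_F\neg[z,N]\beta_F .$$
Here $F$ ranges over the sets of at most $|D_N|$ marks that are not $N$-legal. Since $n$ is fixed, $\Phi(z)$ has polynomial size.

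**Lemma 7.** *For $z\le\omega$, the formula $\Phi(z)$ has an extended model with $n$ actions iff the tiling system has a solution of size at most $z$. For finite $z$, the same holds for ordinary models.*

*Proof.* A window of radius $N$ carries at most $|D_N|$ marks, and an $N$-legal set has exactly that many. So the last conjunct says precisely that, for $N=1,2$, the marks in each window of radius $N$ at a point of $D_z$ form an $N$-legal set.

Suppose that $\Phi(z)$ holds at $s$, and let $(t(x),\rho(x))$ be the mark of $f_s(x)$. Then $\rho$ maps $D_1$ bijectively onto $\overline{D_1}$, and $\rho(0)=0$. After renaming the actions, Lemma 6 applies. For each $x\in D_z$, 1-legality now gives
$$(t(x),t(x+e_1))\in\mathrm{Hor},\qquad (t(x),t(x+e_2))\in\mathrm{Ver},\qquad t(x+e_i)=t(x)\quad(i\ge3).$$
Hence $t_{\rm fin}$ occurs at some point $(w_1,w_2,0,\dots,0)\in D_z$. The rectangle below it contains no $*$, since $*$ would propagate to that corner. So this rectangle is a solution.

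Conversely, extend a solution by $*$ to a tiling $t$ of $\mathbb N^2$. Take one absorbing state for each mark, and an initial state that sends $x$ to $(t(x_1,x_2),\bar x)$. This is an extended model of $\Phi(z)$. If $z$ is finite, we may make the colouring constant outside the finite set $D_{z+2}$, and then ordinary guards define it. ∎

**Theorem 4.** *Fix $n\ge2$, and consider satisfiability in finite models with $n$ actions.*

1. *For closed formulae it is NEXPTIME-complete.*
2. *For formulae with parameters it is $\Sigma^0_1$-complete, already with one parameter and no quantifiers.*
3. *Over extended models it is $\Sigma^0_1$-complete, already for closed formulae.*

*All lower bounds hold for Boolean combinations of next-time formulae without nesting.*

*Proof.* For the lower bounds, apply Lemma 7 with $z$ a binary numeral, a parameter, and $\omega$, respectively. For the upper bounds in (2) and (3), enumerate finite models and assignments and check each one, using Fact 1 and the decidability of Presburger arithmetic.

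For (1), guess a set $W$ of types with a member containing $\varphi$, and guess the chains $(Z^d_\gamma)$. Guess also a core as in Lemma 4 for each requirement that these data assert to be realisable. There are exponentially many cores, each of exponential size. Coherence, (K1) and (K2) can be checked in exponential time. By monotonicity, a chain verified in this way is contained in the true one. If the chains cover all owing types, then $W$ is stable, and Lemma 5 applies. ∎

In particular, for fixed $n\ge2$, the $\mathcal L_{\rm HDMAS}$-formulae valid in finite models with $n$ actions are not recursively enumerable.

### 5.3 The polarity constraint

The semantics of [2] makes sense without the polarity constraint, but Theorem 3 then fails.

**Proposition 1.** *Without the polarity constraint, satisfiability of closed formulae in finite models is undecidable, both for a free action set and for each fixed $n\ge1$.*

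*Proof.* Satisfiability over finite data words is undecidable for LTL with $\mathsf X$, $\mathsf U$ and two freeze registers [3]. In that logic, $\downarrow_r$ stores the current datum in register $r\in\{1,2\}$, and $\uparrow_r$ tests the current datum for equality with the stored one.

The operator $\langle\!\langle0,0\rangle\!\rangle$ interprets LTL along the unique path on which all agents idle. Put
$$\mathit{in}_1=[y_1,0]p\wedge\neg[y_1,0]p',\qquad \mathit{in}_2=\neg[0,y_2]\neg p\wedge[0,y_2]\neg p' .$$
At a state $s$, both define the same set $M(s)\subseteq\mathbb N$. Require a proposition $\mathit{on}$ to hold on exactly a non-empty finite prefix of the idle path. Require each position of the prefix to carry one letter and to satisfy $\exists y_1\,\mathit{in}_1$. Require also
$$\forall y_1\forall y_2\big(\langle\!\langle0,0\rangle\!\rangle\top\,\mathsf U\,(\mathit{on}\wedge \mathit{in}_1\wedge \mathit{in}_2)\to\langle\!\langle0,0\rangle\!\rangle\mathsf G(\mathit{on}\to(\mathit{in}_1\leftrightarrow \mathit{in}_2))\big).$$
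The sets $M(s)$ on the prefix are then non-empty and pairwise equal or disjoint, so they serve as data. Translate $\uparrow_r$ as $\mathit{in}_r$ and $\downarrow_r\psi$ as $\exists y_r(\mathit{in}_r\wedge\psi)$, and relativise the temporal operators to $\mathit{on}$. By structural induction, the translation of a sentence holds iff the resulting data word satisfies the sentence.

Every finite data word arises in this way with one action. Take its data to be positive integers $d_i$, and use one state per position. From position $i$, send $0$ to the next position, if there is one. Send $d_i$ to a sink labelled $p$, send $d_i+1$ to a sink labelled $p'$, and send everything else to an unlabelled sink. The set at position $i$ is then $\{d_i\}$. ∎

## 6 Concluding remarks

When actions may be added freely, the schemes (A1)–(A6) and monotonicity account for all one-step reasoning about finite HDMAS, and satisfiability is no harder than for ATL. With any fixed number of actions from two upwards, no effective system of axioms captures the full language.

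Scheme (A6) also explains the difference between the two kinds of guard. It supplies a single colour that satisfies all the prohibitions in $J_\tau$ at once. Lemma 4 uses that colour to overwrite everything outside a bounded region, which is impossible when guards can express congruences.

We have not determined the complexity for models with a single action. We have also not treated infinite state spaces, where the normal form of [2] is unavailable and one quantifier may impose a common bound on infinitely many states. Whether satisfiability with a free action set remains decidable there is open.
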